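# The Product Law of Transposable Codecs for Machine Learning Model Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed matrix that is read along both axes needs a single reconstruction whose rows and whose columns can each be encoded on their own. In this work, I determine the exact cost of this requirement for the binary symmetric source. At distortion $D$, the row rate $R_1$ and the column rate $R_2$ of every format satisfy $R_1R_2\ge 1-h(D)$, and tensor products of linear codes approach equality. The optimal common rate is therefore the *square root* of Shannon's rate-distortion function. The lower bound holds at every matrix size and for arbitrary non-linear, variable-length codebooks. It follows from a new information inequality that applies to all memoryless sources. For finite sources, the inequality shows that transposition is free only if element-wise codecs are already optimal. For the Gaussian source, it gives a positive cost at every distortion, with a high-resolution lower bound that evaluates to more than half of the gain of vector quantization.

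## 1 Rationale

Non-local codec placement saves operand traffic by keeping a tensor encoded across operator boundaries. Spallanzani (2026) partitions a computational graph into subgraphs in which materializing a codec on every edge does not change the function computed. Each subgraph has an *absolute dominator*, a node that observes all of its traffic. That framework admits block-wise and vector quantizers, but it is evaluated on element-wise ones. Its discussion asks about richer rules, which transform the codec as it crosses an operator.

Before such rules are designed, one should know how much compression they can preserve. The basic test is transposition. Consider a matrix with two consumers, one that decodes rows and one that decodes columns. There are two ways to put both in one subgraph.

- *Commutation* asks that the row codec and the column codec be the same map. Output entry $(i,j)$ then depends only on row $i$, and also only on column $j$. The codec is thus element-wise.
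- *Joint encoding* lets the absolute dominator pick one reconstruction that both codecs reproduce exactly. This keeps the defining property of the subgraph and leaves room for vector quantization.

Joint encoding is already used in low-precision training, where the backward pass transposes the weights. NVIDIA (2025) computes scales on square tiles and copies them to the one-dimensional blocks read by the hardware. Rahimifar et al. (2026) also use square tiles. These works design particular formats.

In coding theory, matrices with rows and columns in prescribed linear codes form the tensor codes of Elias (1954). Pfister, Sprumont and Zémor (2026) prove that tensor codes achieve capacity on erasure channels. Pfister and Reeves (2025) analyze products of Reed–Muller codes on symmetric channels. The dimension of a tensor code is the product of two dimensions, so a lower bound for these codes follows by counting. I know of no published rate-distortion characterization that covers arbitrary codebooks.

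This work 1) proves an inequality that every jointly encoded format satisfies, 2) uses it to find the exact rate region for fair bits, and 3) derives consequences for finite and Gaussian sources. The lower bound is the main contribution.

## 2 The law

Let $\mathbf X$ be an $m\times n$ matrix with independent, identically distributed entries, and let $N=mn$. A **format** is a possibly randomized map from $\mathbf X$ to a reconstruction $\mathbf Y$ that takes finitely many values. Its **row rate**, **column rate** and **distortion** are

$$
R_1=\frac1N\sum_i H(Y_{i\cdot}),\qquad R_2=\frac1N\sum_j H(Y_{\cdot j}),\qquad \frac1N\sum_{i,j}\mathbb E\,d(X_{ij},Y_{ij}).
$$

Any fixed-length or prefix-free encoding of the individual rows spends at least $R_1$ bits per entry, even if every row has its own codebook. The same holds for columns and $R_2$. A triple $(R_1,R_2,D)$ is **achievable** if, for every $\varepsilon>0$, some format exceeds none of the three numbers by more than $\varepsilon$.

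For fair bits with Hamming distortion, Shannon's rate-distortion function is $R(D)=1-h(D)$, where $h$ is the binary entropy. Counting does not prove $R_1R_2\ge R(D)$ in general. For instance, keep the black entries of a checkerboard and set the white ones to zero. Both rates are $1/2$, yet there are $2^{N/2}$ reconstructions, far more than $2^{NR_1R_2}$. One must show that such surplus reconstructions never lower the distortion below that of a good tensor code.

The argument has three steps:

1. reveal the reconstruction in order of increasing price;
2. bound the distortion along the resulting schedule;
3. construct a tensor code that meets the bound.

The first step is a thought experiment. An observer receives hints, each about one row. The *price* of a hint is its information about the whole row, divided by the sum of its informations about the individual entries. At time $t$, the observer takes hints of price below $t$ until none is left.

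The intuition of the price is that it is charged to the two rates in opposite ways. Once the cheap hints are gone, each further bit learned about entries uses at least $t$ bits of row entropy. On the other hand, the entries of a row lie in distinct columns, so one bit of hint at price $t$ uses at least $1/t$ bits of column entropy.

To state the outcome, let $J$ be an independent uniform position, and put $X=X_J$ and $Y=Y_J$. A **schedule** is a family $(U_t)_{t\ge0}$ of finite-valued random variables such that:

- for some $K$, the family is constant on each interval $[k/K,(k+1)/K)$ and on $[1,\infty)$;
- $U_t$ determines $U_s$ whenever $s\le t$;
- $U_0$ is independent of $X$, and $U_1$ determines $Y$.

The second step shows that, for fair bits, no schedule does better than revealing $Y$ all at once. The third step uses a Reed–Muller code for the rows and a much longer random linear code for the columns.

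**Theorem 1 (product law).** *Let the entries of $\mathbf X$ be fair bits, let $d$ be the Hamming distortion on $\{0,1\}$, and let $0\le D\le1/2$.*

- *Every format with distortion at most $D$ satisfies $R_1R_2\ge1-h(D)$.*
- *A triple $(R_1,R_2,D)$ is achievable if and only if*
$$\min\{R_1,\;R_2,\;R_1R_2\}\ \ge\ 1-h(D).$$
*Tensor products of linear codes, with nearest-codeword encoding, achieve the whole region.*

**Theorem 2.** *For every source, every format and every $\varepsilon>0$, there is a schedule with*
$$
R_1+\varepsilon\ \ge\int_0^\infty H(Y\mid U_t)\,dt,\qquad\qquad R_2\ \ge\int_0^\infty I(X;U_t)\,\frac{dt}{t^2}.
$$

## 3 Evaluation

Let $R_{\mathsf T}(D)$ be the least $R$ for which $(R,R,D)$ is achievable. For fair bits, Theorem 1 gives $R_{\mathsf T}(D)=\sqrt{1-h(D)}$. An element-wise codec does best by keeping some bits and dropping the others, so it needs rate $1-2D$.

| $D$ | One axis: $1-h(D)$ | Both axes: $R_{\mathsf T}(D)$ | Element-wise: $1-2D$ | Gain retained |
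|---|---|---|---|---|
| 0.01 | 0.919 | 0.959 | 0.980 | 35% |
| 0.05 | 0.714 | 0.845 | 0.900 | 30% |
| 0.11 | 0.500 | 0.707 | 0.780 | 26% |
| 0.25 | 0.189 | 0.434 | 0.500 | 21% |
| 0.40 | 0.029 | 0.170 | 0.200 | 17% |

*Table 1: Optimal rates for fair bits, in bits per entry. The last column is the share of the saving over element-wise coding that survives transposition.*

Table 1 shows that joint encoding beats commutation but recovers a minority of the saving. The next theorem shows that some of the saving is lost for every finite source.

**Theorem 3.** *Let the source and reconstruction alphabets be finite, let $d$ be finite, and let $D$ be an attainable distortion. Then $R_{\mathsf T}(D)=R(D)$ if and only if a mixture of entropy-coded element-wise codecs attains $R(D)$.*

The Gaussian bound needs one family of functions. For $0<t<1$, let $r=t^2/(1+t^2)$ and

$$
\chi_t(z)=\begin{cases}z,&0\le z\le1,\\ 1+(z^r-1)/r,&z\ge1,\end{cases}\qquad \psi_t(v)=e^{-v}\chi_t(e^{2v}).
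$$

Let $\psi_t^*=\max_v\psi_t(v)$ and $M_t=\sup_{c\in\mathbb R}\mathbb E\,\psi_t(c-G^2/2)$, where $G$ is standard normal.

**Theorem 4.** *Let the source be standard normal, and let $d$ be the squared error.*

- *$R_{\mathsf T}(D)>R(D)$ for every $0<D<1$.*
- *At high resolution,*
$$\liminf_{D\to0}\big(R_{\mathsf T}(D)-R(D)\big)\ \ge\ \Gamma:=\int_0^1\log_2\frac{\psi_t^*}{M_t}\,dt .$$

Numerically, $\Gamma\approx0.14$ bit, or $0.83$ dB (Appendix B). The entire high-resolution gain of vector quantization over entropy-coded scalar quantization is $0.255$ bit, or $1.53$ dB (Gish and Pierce, 1968).

## 4 Discussion

This work finds the exact rate region of transposable codecs for fair bits. Non-linear codebooks, per-row codebooks and entropy coding do not improve on linear tensor codes. The limit applies to any placement rule that carries a row codec losslessly into a column codec, however the rule transforms the codec's parameters.

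The lower bounds use only that a row and a column share at most one entry. They therefore hold for any two block layouts with this property. They do not restrict hardware that decodes a whole square tile whenever it needs part of one.

Several ingredients have precedents. The state reached when no cheap hint remains is an averaged form of the entropic independence of Anari et al. (2022). Conditioning until a potential stops decreasing is familiar from correlation rounding (Raghavendra and Tan, 2012). Ordering by price resembles the principal partition of a polymatroid (Fujishige, 1980). The weight $1/t$ also appears in multilevel diversity coding (Yeung and Zhang, 1999).

The results have limits. The codes constructed here are very long and are not proposed for deployment. Theorem 4 is only a lower bound, and I do not claim that Theorem 2 is tight for every source. The exact regions for the Gaussian source and for three or more axes remain open.

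## A Pseudocode & proofs

### Notation

Information is measured in bits unless nats are specified. For a schedule, write

$$e(t)=H(Y\mid U_t),\qquad a(t)=I(X;U_t).$$

For $s>0$, write $d_s=1/(1+2^s)$ and $c(s)=1-h(d_s)$.

A **Reed–Muller code** of length $2^\mu$ consists of the functions $\mathbb F_2^\mu\to\mathbb F_2$ of degree at most some bound. I count $\{0\}$ as one of them. These codes are nested, and consecutive rates differ by $O(\mu^{-1/2})$.

Besides textbook information inequalities, I use two published results.

- **Abbe and Sandon (2023, Theorem 1).** On a binary symmetric channel, consider Reed–Muller codes whose lengths tend to infinity and whose rates have limit superior below capacity. Their block error probability under maximum-likelihood decoding tends to zero.
- **Marton (1986).** A law on $\{0,1\}^N$ at relative entropy $\kappa$ nats from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{N\kappa/2}$.

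### The law

#### Proof of Theorem 1

The first claim is Theorem 7.

For the second claim, each rate is at least $H(\mathbf Y)/N$, which is at least $1-h(D)$ by Shannon's converse. Together with the first claim and the continuity of $h$, this gives necessity.

Sufficiency is trivial for $D=1/2$. Otherwise, put $\alpha_i=\min(R_i,1)$, so that $\alpha_1\alpha_2\ge1-h(D)>0$. Apply Theorem 8 with a distortion slightly larger than $D$. ∎

### Reveal

Given the current transcript $Z$, a **hint on row $i$** is a finite-valued variable $W$ drawn from a kernel applied to $(Y_{i\cdot},Z)$, using fresh randomness. Thus

$$I(\mathbf Y;W\mid Z)=I(Y_{i\cdot};W\mid Z).$$

Algorithm 1 operates on joint laws. It takes an integer $K\ge2$ and a tolerance $\delta>0$. Write $t_k=k/K$.

**Algorithm 1:** $(Z_0,\dots,Z_K)\gets reveal(\mathbf Y,K,\delta)$

1. Let $Z$ and $Z_0$ be constant.
2. For $k=1,\dots,K-1$:
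   - While some hint $W$ on some row $i$ satisfies $I(Y_{i\cdot};W\mid Z)+\delta\le t_k\sum_jI(Y_{ij};W\mid Z)$, set $Z\gets(Z,W)$.
   - Set $Z_k\gets Z$.
3. For $i=1,\dots,m$, set $Z\gets(Z,Y_{i\cdot})$.
4. Set $Z_K\gets Z$.

**Theorem 5.** *Algorithm 1 terminates. Let $S_k=I(\mathbf Y;Z_k)/N$ and $e_k=\frac1N\sum_{i,j}H(Y_{ij}\mid Z_k)$. Then:*

- $\sum_{k=1}^K(S_k-S_{k-1})/t_k\le R_2$;
- $\frac1K\sum_{k=1}^{K-1}e_k\le R_1+K\delta$.

*Proof.* Each iteration of the inner loop lowers the finite, non-negative quantity $\sum_{i,j}H(Y_{ij}\mid Z)$ by at least $\delta$. Hence the algorithm terminates.

Treat line 3 as phase $K$. Every hint appended in phase $k$ satisfies

$$
\frac{I(\mathbf Y;W\mid Z)}{t_k}\le\sum_jI(Y_{ij};W\mid Z)\le\sum_jI(Y_{\cdot j};W\mid Z).
$$

For $k<K$, the first inequality is the loop condition. For $k=K$, it is subadditivity of entropy. Sum over all hints. By the chain rule, the right side sums to $\sum_jH(Y_{\cdot j})=NR_2$. The first claim follows.

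Now fix $1\le k<K$ and a row $i$. The conditional law of $Z_{k+1}$ given $(Y_{i\cdot},Z_k)$ defines a hint on row $i$. This hint failed the loop condition at the end of phase $k$. The condition depends only on the joint law of the hint, the row and $Z_k$. Therefore

$$
I(Y_{i\cdot};Z_{k+1}\mid Z_k)+\delta\ \ge\ t_k\sum_jI(Y_{ij};Z_{k+1}\mid Z_k).
$$

Sum over $i$ and $k$, apply the chain rule, and divide by $N$. Since $e_K=0$,

$$R_1+K\delta\ \ge\ \sum_{k=1}^{K-1}t_k(e_k-e_{k+1})=\frac1K\sum_{k=1}^{K-1}e_k.\qquad∎$$

#### Proof of Theorem 2

Let $U_t=(J,Z_k)$ for $t\in[t_k,t_{k+1})$, and let $U_t=(J,Z_K)$ for $t\ge1$. This is a schedule, since $X_J$ is independent of $J$. By Theorem 5,

$$\int_0^\infty e(t)\,dt=\frac1K\sum_{k=0}^{K-1}e_k\le R_1+\frac{e_0}K+K\delta .$$

The number $e_0$ depends only on the format. Choosing $K$ large and then $\delta$ small gives the first inequality.

The entries of $\mathbf X$ are independent, and $\mathbf X-\mathbf Y-Z_k$ is a Markov chain. Hence

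$$a(t_k)=\frac1N\sum_{i,j}I(X_{ij};Z_k)\le\frac{I(\mathbf X;Z_k)}N\le S_k .$$

Since $S_0=0$, summation by parts gives

$$
\int_0^\infty\frac{a(t)}{t^2}\,dt\le\sum_{k=1}^{K-1}S_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)+S_K=\sum_{k=1}^K\frac{S_k-S_{k-1}}{t_k}\le R_2.\qquad∎
$$

### Bound

The second step rests on a sharp inequality for pairs of bits.

**Theorem 6.** *Let $(X',Y')$ be a pair of bits whose joint probabilities are positive and satisfy $p_{00}p_{11}/(p_{01}p_{10})=4^s$, with $s>0$. Then*
$$I(X';Y')\le c(s)\,H(Y').$$

*Proof.* Put $\omega=2^s$ and $p=\Pr(Y'=1)$. The odds of $Y'=1$, given the two values of $X'$, are $z/\omega$ and $z\omega$ for some $z>0$. Let $\ell$ be the affine function that agrees with $h\ln2$ at the two corresponding probabilities. Then $H(Y'\mid X')\ln2=\ell(p)$, so the claim reads

$$\ell(p)\ge h(d_s)\,h(p)\ln 2. \tag{1}$$

*Computing the chord.* In terms of the odds $x$, the function $(1+x)\,h\big(\tfrac x{1+x}\big)\ln2$ has derivative $\ln(1+1/x)$. Also $(1+x)\,\ell\big(\tfrac x{1+x}\big)=\ell(0)+\ell(1)x$. Thus $\ell(1)$ is the mean of $\ln(1+1/x)$ over $[z/\omega,z\omega]$. Exchanging the two values of $Y'$ gives $\ell(0)$. Explicitly,

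$$
\ell(1)=\Lambda(1/z),\qquad\ell(0)=\Lambda(z),\qquad\Lambda(z):=\frac1{\omega-1/\omega}\int_{1/\omega}^{\omega}\ln\Big(1+\frac z\sigma\Big)\,d\sigma .
$$

The case $z=1$ shows that $\Lambda(1)=h(d_s)\ln2$.

Substitute $\sigma\mapsto1/\sigma$ on $[1/\omega,1]$. This gives

$$
\Lambda(z)=\frac1{\omega-1/\omega}\int_1^\omega\Lambda_\sigma(z)\,\frac{d\sigma}\sigma,\qquad \Lambda_\sigma(z):=\sigma\ln\Big(1+\frac z\sigma\Big)+\frac1\sigma\ln(1+\sigma z).
$$

So (1) follows once I show, for every $\sigma>1$, that

$$(1-p)\Lambda_\sigma(z)+p\,\Lambda_\sigma(1/z)\ge\Lambda_\sigma(1)\,h(p). \tag{2}$$

*Comparing with a cross-entropy.* Put $\gamma=2\ln2/\Lambda_\sigma(1)$, $\kappa=(\sigma+1/\sigma)/2>1$, and

$$\Delta(z)=\tfrac12\Lambda_\sigma(z)-\tfrac1\gamma\ln(1+z^\gamma).$$

Then $\Delta(0)=\Delta(1)=0$, and

$$z\Delta'(z)=\frac{z(1+\kappa z)}{1+2\kappa z+z^2}-\frac1{1+z^{-\gamma}} .$$

Comparing the reciprocals of the two fractions shows that $\Delta'(z)$ has the sign of

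$$\varphi(z)=z^{1-\gamma}-1-(\kappa-1)\frac{z(1-z)}{1+\kappa z}.$$

By Rolle's theorem, $\varphi$ has a zero $z_0\in(0,1)$. This forces $\gamma>1$, since otherwise $\varphi<0$ on $(0,1)$. Hence $z^{1-\gamma}$ is strictly convex. The function $z(1-z)/(1+\kappa z)$ is concave on $z>0$, because it is an affine function minus $(1+\kappa)/(\kappa^2(1+\kappa z))$.

So $\varphi$ is strictly convex, with zeros $z_0$ and $1$. It follows that $\Delta$ increases on $(0,z_0)$, decreases on $(z_0,1)$, and increases afterwards. Therefore $\Delta\ge0$ everywhere.

The left side of (2) is thus at least

$$\tfrac2\gamma\big[(1-p)\ln(1+z^\gamma)+p\ln(1+z^{-\gamma})\big].$$

The bracket is a cross-entropy, so it is at least $h(p)\ln2$. This gives (2). ∎

**Theorem 7.** *For fair bits, every format with Hamming distortion at most $D\le1/2$ satisfies $R_1R_2\ge1-h(D)$.*

*Proof.* By continuity, assume $0<D<1/2$.

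*A reference function.* Let

$$L(s)=\min_{0\le q\le1}\Big(q+\frac{1-h(q)}s\Big)=d_s+\frac{c(s)}s,\qquad w(s)=\frac{c(s)}{s^2}.$$

Then $L(0+)=1/2$ and $L'=-w$. With $\theta=s\ln2/2$,

$$c(s)\ln2=\theta\tanh\theta-\ln\cosh\theta=\theta^2\int_0^1x\,\operatorname{sech}^2(\theta x)\,dx .$$

Hence $w$ is decreasing.

*A potential.* For laws $\pi,\nu$ on $\{0,1\}$, define

$$F_s(\pi,\nu)=\min\Big(\Pr(X'\ne Y')+\frac{1-H(X'\mid Y')}s\Big),$$

where the minimum runs over couplings of $X'\sim\pi$ and $Y'\sim\nu$. Conditional entropy is concave in the joint law, so $F_s$ is jointly convex in $(\pi,\nu)$.

If neither marginal is a point mass, the couplings form a segment. The minimizer is interior, because entropy has infinite slope at the endpoints. Its first-order condition is $p_{00}p_{11}/(p_{01}p_{10})=4^s$. Theorem 6 then gives $I(X';Y')\le c(s)H(\nu)$ at the minimizer. The same bound is trivial if a marginal is a point mass.

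For fixed marginals, $F_s$ is a minimum of affine functions of $1/s$. It is therefore locally Lipschitz in $s$, and its derivative can be computed at a minimizer wherever it exists:

$$
\partial_sF_s=-\frac{1-H(\pi)+I(X';Y')}{s^2}\ \ge\ -\frac{1-H(\pi)}{s^2}-w(s)H(\nu). \tag{3}
$$

*Following the schedule.* Take the schedule of Theorem 2, and let $\pi_t,\nu_t$ be the conditional laws of $X,Y$ given $U_t$. For a parameter $\beta>0$, put

$$\Phi(s)=\mathbb E\,F_s(\pi_{s/\beta},\nu_{s/\beta}).$$

This function has four properties.

- For small $s$, the law $\pi_{s/\beta}$ is uniform. Fano's inequality gives $\Phi(s)\ge L(s)$, and $L(s)\to1/2$ as $s\to0$.
- The true conditional coupling of $(X,Y)$ gives $\Phi(s)\le D+1/s$.
- At the finitely many times when $U_t$ changes, $\Phi$ does not decrease, by Jensen's inequality.
- At almost all other points, (3) gives $\Phi'(s)\ge-a(s/\beta)/s^2-w(s)\,e(s/\beta)$.

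Integrating over $(0,\infty)$ yields

$$\frac12-D\le\int_0^\infty\frac{a(s/\beta)}{s^2}\,ds+\int_0^\infty w(s)\,e(s/\beta)\,ds .$$

By Theorem 2, the first integral is at most $R_2/\beta$. The function $s\mapsto e(s/\beta)$ takes values in $[0,1]$, and its integral is at most $s_0:=\beta(R_1+\varepsilon)$. Since $w$ is positive and decreasing, the second integral is at most

$$\int_0^{s_0}w(s)\,ds=\frac12-L(s_0).$$

Consequently,

$$d_{s_0}+\frac{c(s_0)}{s_0}\le D+\frac{(R_1+\varepsilon)R_2}{s_0}.$$

Choose $\beta$ so that $d_{s_0}=D$. Then $1-h(D)\le(R_1+\varepsilon)R_2$. Finally, let $\varepsilon\to0$. ∎

### Construct

Fix $0<D<1/2$ and put $I_0=1-h(D)$. Let $\alpha_1,\alpha_2\in(0,1]$ satisfy $\alpha_1\alpha_2>I_0$.

**Algorithm 2:** $T\gets construct(\alpha_1,\alpha_2,\mu,m)$

1. Let $C_1$ be the largest Reed–Muller code of length $n=2^\mu$ and rate at most $\alpha_1$.
2. Draw a uniform binary matrix $A$ with $u=\lceil(1-\alpha_2)m\rceil$ rows and $m$ columns. Let $C_2=\ker A$.
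3. Return the space $T$ of $m\times n$ matrices with all rows in $C_1$ and all columns in $C_2$.

**Theorem 8.** *Let $0<\eta<I_0$. If $\mu$ is large, and $m$ is large in terms of $\mu$, then some outcome of Algorithm 2 has the following properties.*

- *The rates of $C_1$ and $C_2$ are at most $\alpha_1$ and $\alpha_2$.*
- *A uniform binary matrix has expected distance at most $N(D+\sqrt\eta)$ from $T$.*

*Proof.* Let $\xi\in\mathbb F_2^n$ have independent Bernoulli$(D)$ entries. For a subspace $C$, put

$$Q(C)=\dim C+H(\xi\bmod C).$$

This is the entropy of $\xi$ plus an independent uniform word of $C$, so $Q$ is monotone under inclusion. For $C\subseteq C_1$, put

$$f(C)=Q(C)+\alpha_2(\dim C_1-\dim C).$$

I first prove that

$$\min_{C\subseteq C_1}f(C)\ge n(1-\eta). \tag{4}$$

*The largest minimizer is invariant.* The pair $(\xi\bmod C,\ \xi\bmod C')$ determines $\xi\bmod(C\cap C')$, and each member of the pair determines $\xi\bmod(C+C')$. Submodularity of entropy and modularity of dimension give

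$$f(C+C')+f(C\cap C')\le f(C)+f(C').$$

The minimizers of $f$ are thus closed under sums, and there is a unique largest one. Affine permutations of $\mathbb F_2^\mu$ preserve $C_1$ and $f$, so they preserve this minimizer.

*Invariant subspaces are Reed–Muller codes.* This is classical, and I recall the argument. Use induction on the maximum degree $b$ in a non-zero invariant subspace $C$. The case $b=0$ is clear.

For $b\ge1$, the differences $g(x+v)+g(x)$ with $g\in C$ span an invariant subspace of $C$ of maximum degree $b-1$. By induction, $C$ contains every function of degree less than $b$.

Now take a non-zero sum of degree-$b$ monomials in $C$ with as few terms as possible. Suppose it has at least two. Pick a variable $x_i$ that occurs in the first but not the second, and a variable $x_j$ that occurs in the second but not the first. Substitute $x_i\mapsto x_i+x_j$, subtract the original sum, and discard terms of lower degree. The result is a non-zero sum with fewer terms, a contradiction. So $C$ contains one monomial of degree $b$. By permuting variables, it contains all of them.

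*The bound holds for Reed–Muller codes.* Choose a Reed–Muller code $C_0$ with rate in $[I_0-\eta/2,\,I_0-\eta/4]$. The theorem of Abbe and Sandon, with Fano's inequality, gives

$$H(\xi\bmod C_0)\ge nh(D)-o(n).$$

Let $C$ be a Reed–Muller code of rate $\rho$. If $C\subseteq C_0$, then $H(\xi\bmod C)\ge H(\xi\bmod C_0)$. If $C\supseteq C_0$, then $Q(C)\ge Q(C_0)$. In both cases, for large $\mu$,

$$Q(C)/n\ge h(D)+\min(\rho,I_0)-\eta .$$

For large $\mu$, the rate $\rho_1$ of $C_1$ satisfies $\alpha_2\rho_1\ge I_0$. Hence $\min(\rho,I_0)+\alpha_2(\rho_1-\rho)\ge I_0$ for every $\rho\le\rho_1$. This establishes (4).

*Passing to the tensor code.* Let $\Xi,\Xi'$ be independent $m\times n$ matrices of independent Bernoulli$(D)$ entries, with rows $\xi_i,\xi_i'$. If the rows of $\Xi'-\Xi$ span $C$, then $A(\Xi'-\Xi)=0$ with probability $2^{-u\dim C}$. Therefore

$$
\Pr(\Xi'-\Xi\in T\mid\Xi)\le\sum_{C\subseteq C_1}2^{-u\dim C}\prod_{i=1}^m\Pr(\xi_i'\in\xi_i+C\mid\xi_i).
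$$

The number of terms does not depend on $m$. The negative logarithm of each product is a sum of $m$ independent bounded variables with mean $H(\xi\bmod C)$. Jensen's inequality over $A$ gives

$$
\begin{aligned}
\mathbb E_A\,H(\Xi\bmod T)&\ge\mathbb E\big[-\log_2\Pr(\Xi'-\Xi\in T\mid\Xi)\big]\\
&\ge\min_{C\subseteq C_1}\big(u\dim C+mH(\xi\bmod C)\big)-O(\sqrt m).
\end{aligned}
$$

The matrix $A$ has full rank except with probability at most $2^{u-m}$, and the entropy is at most $N$. So some full-rank $A$ satisfies the same bound. Fix it. Then $\dim C_2=m-u\le\alpha_2m$, which gives the first claim.

Moreover, $\dim T=(m-u)\dim C_1$. For a uniform $\mathbf B\in T$, independent of $\Xi$, inequality (4) gives

$$
H(\mathbf B+\Xi)=\dim T+H(\Xi\bmod T)\ge m\min_Cf(C)-O(\sqrt m)\ge N(1-2\eta).
$$

By Marton's inequality, $\mathbf B+\Xi$ can be coupled to a uniform matrix at expected distance at most $N\sqrt\eta$. Its expected distance from $\mathbf B$ is $ND$. The triangle inequality gives the second claim. ∎

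### Other sources

Adding the two inequalities of Theorem 2 gives

$$R_1+R_2+\varepsilon\ge\int_0^1\Big(e(t)+\frac{a(t)}{t^2}+a(1)\Big)\,dt. \tag{5}$$

Both $e(t)+a(t)$ and $a(1)$ are at least $I(X;Y)$. This in turn is at least the rate-distortion function at the distortion of the format.

#### Proof of Theorem 3

Element-wise codecs have the same rate along both axes, so the condition is sufficient.

Conversely, take formats whose rates tend to $R(D)$ and whose distortions are at most $D+o(1)$. Take their schedules with $\varepsilon\to0$. By (5) and the continuity of $R$, each has a time $t\in[1/4,1/2]$ with

$$a(t)=o(1),\qquad e(t)\le R(D)+o(1).$$

Put $U=U_t$. Draw $\tilde X$ from the source, independently of $U$. Draw $\tilde Y$ by applying the conditional law of $Y$ given $(X,U)$ to $(\tilde X,U)$, defining this law arbitrarily on null events.

By Pinsker's inequality, $(\tilde X,U,\tilde Y)$ is within $o(1)$ of $(X,U,Y)$ in total variation. The alphabets of $X$ and $Y$ are finite. Hence $\mathbb E\,d(\tilde X,\tilde Y)\le D+o(1)$ and $H(\tilde Y\mid U)\le R(D)+o(1)$.

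Write $\tilde Y=q(\tilde X)$, where $q$ is a random function and $(q,U)$ is independent of $\tilde X$. Then

$$H(\tilde Y\mid q)=H(\tilde Y\mid q,U)\le H(\tilde Y\mid U).$$

So the law of $q$ is a mixture of element-wise codecs with rate at most $R(D)+o(1)$ and distortion at most $D+o(1)$. There are finitely many functions $q$, and any limit point of these mixtures attains $R(D)$. ∎

#### Proof of Theorem 4

This proof uses nats. Fix a format with distortion at most $D$, its schedule, and $t\in(0,1)$. Put $U=U_t$.

Since $a(1)\ge I(X;U)+I(X;Y\mid U)$ and $1/r=1+1/t^2$, the integrand of (5) is at least

$$E_t:=H(Y\mid U)+I(X;Y\mid U)+I(X;U)/r .$$

Let $f$ be a positive density, and let $\eta$ be the relative entropy of the source with respect to $f$. Below, $\ln f$ is either quadratic or Lipschitz, so all expectations are finite. Define

$$M=\sup_{c,y\in\mathbb R}\mathbb E\,\psi_t\big(c-G^2/2-\ln f(y+\sqrt D\,G)\big).$$

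I claim that

$$E_t\ge2R(D)+2\ln(\psi_t^*/M)-\eta/r. \tag{6}$$

*Reducing to an integral.* Let $k_y$ be the normal density with mean $y$ and variance $D$. Put

$$\tau_y(x,u)=\Pr(Y=y\mid U=u)\,\frac{k_y(x)}{f(x)} .$$

The distortion constraint gives $\mathbb E\ln\tau_Y(X,U)\ge R(D)-H(Y\mid U)$. Gibbs' inequality gives

$$2\,\mathbb E\ln\tau_Y+H(Y\mid X,U)\le\mathbb E\ln\sum_y\tau_y^2 .$$

The Donsker–Varadhan inequality, applied conditionally on $U$, gives

$$r\,\mathbb E\ln\sum_y\tau_y^2\le I(X;U)+\eta+\ln B,\qquad B:=\max_u\int f\Big(\sum_y\tau_y^2\Big)^r dx .$$

Combining the three inequalities,

$$E_t\ge2R(D)-\frac{\eta+\ln B}{r}. \tag{7}$$

*Bounding the integral.* The function $\chi_t$ is concave and vanishes at zero, so it is subadditive. It also satisfies $z^r\le1-r+r\chi_t(z)$. Thus, for every $\lambda>0$,

$$\Big(\sum_y\tau_y^2\Big)^r\le\lambda^{2r}\Big(1-r+r\sum_y\chi_t(\tau_y^2/\lambda^2)\Big).$$

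For each $y$ of positive conditional probability,

$$
\int f\,\chi_t(\tau_y^2/\lambda^2)\,dx=\frac{\Pr(y\mid u)}\lambda\int k_y\,\psi_t\big(\ln(\tau_y/\lambda)\big)\,dx\le\frac{\Pr(y\mid u)}\lambda M .
$$

Hence $B\le\lambda^{2r}(1-r+rM/\lambda)$. Choosing $\lambda=M(1-t^2)/2$ gives

$$\frac{\ln B}r\le2\ln\frac M2-\Big(\frac1{t^2}-1\Big)\ln(1-t^2).$$

Differentiation shows that $\psi_t$ has a unique maximizer $v^*$, given by $e^{2rv^*}=1/(1-t^2)$, and that

$$\psi_t^*=2(1-t^2)^{(1/t^2-1)/2}.$$

So $(\ln B)/r\le2\ln(M/\psi_t^*)$, and (7) implies (6).

The integrand of (5) is also at least $2R(D)$. Therefore

$$R_{\mathsf T}(D)-R(D)\ge\int_0^1\max\Big\{0,\ \ln\frac{\psi_t^*}M-\frac\eta{2r}\Big\}\,dt. \tag{8}$$

*The first claim.* Let $f$ be the source density, so that $\eta=0$. The argument of $\psi_t$ in the definition of $M$ then has the form $c'-(1-D)(G-g_0)^2/2$.

This argument lies within $1$ of $v^*$ only when $G$ belongs to a set of Lebesgue measure at most $4/\sqrt{1-D}$. The probability of such a set is bounded away from one, uniformly in $c'$ and $g_0$. Outside $[v^*-1,v^*+1]$, the function $\psi_t$ is bounded away from $\psi_t^*$, because it is continuous and vanishes at $\pm\infty$. So $M<\psi_t^*$ for every $t$, and the right side of (8) is positive.

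*The second claim.* Replace the far tails of the normal density by exponential tails, and normalize. This gives densities $f$ with $\ln f$ Lipschitz and $\eta$ arbitrarily small.

For a fixed such $f$, we have $M\to M_t$ as $D\to0$, because $\psi_t$ is Lipschitz. Apply Fatou's lemma to (8). Then let $\eta\to0$, using monotone convergence. ∎

## B Evaluation details

Table 1 evaluates the closed-form rates of Section 3. Table 2 evaluates the integrand of $\Gamma$, using limits at the endpoints.

| $t$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\psi_t^*$ | 1.213 | 1.233 | 1.299 | 1.450 | 2 |
| $M_t$ | 1.058 | 1.083 | 1.167 | 1.352 | 2 |
| $\log_2(\psi_t^*/M_t)$ | 0.197 | 0.187 | 0.154 | 0.101 | 0 |

*Table 2: The integrand of Theorem 4.*

Simpson's rule on these values gives $\Gamma\approx0.138$. This decimal value is a numerical estimate without a certified error bound. Theorem 4 concerns the exact integral, and no proof relies on the estimate.
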